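# Multilayer random dot product graphs: Minimax rates below the parameter count

Claude

*Autonomous unpublished manuscript*

## Abstract

An undirected multilayer random dot product graph with $n$ nodes, $L$ layers, fixed $d$-dimensional latent positions and layer rank $m$ has about $d^2m+nd+Lm$ parameters. Wang et al. (2023) state estimation and online detection bounds proportional to this count. Their assumptions give the layer matricization a bounded condition number $\gamma$ and a smallest non-zero singular value at least of order $n$. We show that the count is then not the right measure of difficulty.

Keeping the singular value condition and letting $\gamma$ vary, we prove that the minimax squared Frobenius risk is of order
$$nd+\min\{d^2m,\gamma^2nd\}+L\min\{m,\gamma^2\}.$$
For bounded $\gamma$ this is $nd+L$, and we attain it in polynomial time. For bounded $\gamma$ and a long enough pre-change sample, the minimax delay in detecting a jump of size $\kappa$ is $\lceil(n+\sqrt L)/\kappa^2\rceil$ up to a logarithmic factor, free of both ranks. The lower bounds require $\gamma\ge5$ and $m\le c\min\{d^2,L,\gamma\sqrt L\}$, which is the feasible range of $m$ up to the constant $c$.

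## 1 Introduction

A multilayer network records several kinds of relation on one set of nodes, such as trade in different commodities between the same countries. Two kinds of structure make such data tractable. The $n$ nodes may have $d$-dimensional latent positions, and the $L$ layers may be linear combinations of $m$ patterns. The tensor of edge probabilities then has Tucker ranks at most $(d,d,m)$, and its number of parameters is of order
$$d^2m+nd+Lm.\tag{1}$$

Wang et al. (2023) build their theory for fixed latent positions on this count. Their Theorem 1 states (1) as a bound on the squared estimation error, and they note that it is minimax under Gaussian noise. Their Theorem 2 states a detection delay proportional to (1). Both theorems assume a bounded condition number.

In this paper, we determine how far these two bounds can be lowered under the same assumptions. The answer comes from a tension between conditioning and non-negativity. Non-negative patterns can be nearly orthogonal only if they overlap little, and a Bernoulli variable with small mean has small variance. Most parameters of a well-conditioned model can therefore be estimated almost for free. For a bounded condition number, the outcome is as follows, where $\kappa$ is the jump size, $\Delta$ the change point and $\alpha$ the false alarm level.

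| | Wang et al. (2023) | Upper bound here | Lower bound here |
|---|---|---|---|
| Squared error | $d^2m+nd+Lm$ | $nd+L$ | $nd+L$ |
| Delay | $\frac{d^2m+nd+Lm}{\kappa^2}\log\frac\Delta\alpha$ | $\big\lceil\frac{n+\sqrt L}{\kappa^2}\big\rceil\log\frac{2\Delta}\alpha$ | $\frac{n+\sqrt L}{\kappa^2}$ |

The delay upper bounds assume that $\Delta$ exceeds the stated delay. The lower bounds hold under condition (4) below, the second for $\kappa^2\le 2^{-10}(n+\sqrt L)$.

### 1.1 Related literature

**Multilayer networks.** The multilayer random dot product graph (MRDPG) is due to Jones and Rubin-Delanchy (2020). The count (1) reappears in the signal-to-noise condition of Wang et al. (2025) for offline change point localization. The closest lower bound we know is that of Wang, Xu and Yu (2026) for autoregressive multilayer block models. It contains the analogues of $d^2m$ and $Lm$, but is proved without the bound on the condition number that their upper bound assumes. They regard this mismatch as mainly technical. For the MRDPG, we show that such a bound changes the rate.

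**Tensor estimation.** Zhang and Xia (2018) and Han et al. (2022) establish parameter-count rates under Gaussian noise. Variance-sensitive rates for non-negative data are known in other settings. McRae and Davenport (2021) treat Poisson matrices with bounded row and column sums, Zhou and Zhu (2026) sparse tensors with bounded entries, and Tang et al. (2026) multinomial tensors. We impose no sparsity bound on entries or degrees.

**Change point analysis.** Our false alarm and delay criteria follow Yu et al. (2021), who study single-layer networks. Our statistic draws on sample splitting, as in Ghoshdastidar et al. (2020), and on four-cycle counts, as in Jin et al. (2021, 2025).

### 1.2 List of contributions

Firstly, we find the minimax estimation rate as a function of $(n,L,d,m,\gamma)$, with no logarithmic gap, under condition (4). See Theorem 2.

Secondly, we give a polynomial-time estimator that attains this rate for bounded $\gamma$ and needs only $d$ and $m$ as inputs (Theorem 3). A new estimator is needed, since the one used by Wang et al. (2023) can fail to attain even (1) (Proposition 4).

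Lastly, we give an online procedure whose only tuning input is $\alpha$. For bounded $\gamma$ and under (4), its delay is optimal up to a logarithmic factor (Theorems 5 and 6).

### 1.3 Notation and organization of the paper

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$ are the spectral, Frobenius, nuclear and Schatten-4 norms. We write $\sigma_j(\cdot)$ for the $j$th largest singular value, $\preceq$ for the positive semidefinite order and $\mathbf 1$ for an all-one vector. Projections are orthogonal.

Let $\mathbb S$ be the set of tensors $\mathbf T\in\mathbb R^{n\times n\times L}$ with $\mathbf T_{ijl}=\mathbf T_{jil}$. The matricization $\mathcal M_1(\mathbf T)\in\mathbb R^{n\times nL}$ has one row per node. The matricization $\mathcal M_3(\mathbf T)\in\mathbb R^{L\times n^2}$ has one row per layer and one column per ordered pair $e=(i,j)$. The product $\mathbf T\times_sU$ applies $U$ along mode $s$. Unless stated otherwise, the positive constants $C,c$ depend only on the parameter $\rho$ in Definition 1 and may change from line to line.

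Section 2 treats estimation and Section 3 treats online detection. Proofs are in the Appendices.

## 2 Multilayer random dot product graphs

### 2.1 Model description

We observe $\mathbf A\in\mathbb S$ with independent entries $\mathbf A_{ijl}\sim\mathrm{Bernoulli}(\mathbf P_{ijl})$, $i\le j$. In an MRDPG, $\mathbf P_{:,:,l}=XW_{(l)}X^\top$, where $X\in\mathbb R^{n\times d}$ and $d\le n$. Let
$$\mathcal T=\{\mathbf T\in\mathbb S:\ \operatorname{rank}\mathcal M_1(\mathbf T)\le d,\ \operatorname{rank}\mathcal M_3(\mathbf T)\le m\}.$$

**Definition 1.** For $\gamma\ge1$ and $\rho>0$, let $\mathcal P(\gamma,\rho)$ consist of the $\mathbf P\in\mathcal T$ with entries in $[0,1]$ such that $M=\mathcal M_3(\mathbf P)$ satisfies
$$\sigma_1(M)\le\gamma\,\sigma_m(M)\qquad\text{and}\qquad\sigma_m(M)\ge\rho n.$$

**Remark 1.** Let $Q\in\mathbb R^{L\times d^2}$ have the vectorized $W_{(l)}$ as rows. Assumption 1 of Wang et al. (2023) requires that $X$ and $Q$ have ranks $d$ and $m$ and condition numbers at most $C_\sigma$, with $\sigma_d(X)\ge C_{\rm gap}\sqrt n$ and $\sigma_m(Q)\ge C_{\rm gap}$. Since $M=Q(X\otimes X)^\top$, their class is contained in $\mathcal P(C_\sigma^3,C_{\rm gap}^3)$. It contains $\mathcal P(C_\sigma,C_{\rm gap}^3)$, as one can choose $X$ with $X^\top X=C_{\rm gap}^2nI$. Our upper and lower bounds thus both transfer to their class.

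The following elementary lemma is the source of all our gains. We abbreviate $\sigma_j=\sigma_j(M)$.

**Lemma 1.** *Let $\mathbf P\in\mathcal P(\gamma,\rho)$, $\mathbf r=M\mathbf 1$ and $\mathbf c=M^\top\mathbf 1$. Let $\Pi$ and $\Pi'$ be the projections onto the column and row spaces of $M$. Then*
$$\|\mathbf r\|\le n\sigma_1,\qquad\|\mathbf c\|\le\sqrt L\,\sigma_1,\qquad\Pi_{ll}\le\frac{\mathbf r_l}{\sigma_m^2},\qquad\Pi'_{ee}\le\frac{\mathbf c_e}{\sigma_m^2}.\tag{2}$$
*Moreover, $m\le\gamma\sqrt L/\rho$, and the average entry of $\mathbf P$ is at most $\gamma^2/m$.*

In particular, the class is empty unless $m\le\min\{d^2,L,\gamma\sqrt L/\rho\}$.

### 2.2 Minimax estimation of multilayer random dot product graphs

Define
$$R=nd+\min\{d^2m,\ \gamma^2nd\}+L\min\{m,\ \gamma^2\}.\tag{3}$$
For the lower bounds we assume that
$$\gamma\ge5\qquad\text{and}\qquad1\le m\le c_0\min\{d^2,\ L,\ \gamma\sqrt L\},\tag{4}$$
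where $c_0>0$ is a small enough constant depending only on $\rho$. This requires $d$ and $L$ to exceed a constant.

**Theorem 2.**

*(i) Any minimizer $\widehat{\mathbf P}$ of $\|\mathbf A-\mathbf T\|_F$ over $\mathbf T\in\mathcal T$ satisfies $\mathbb E\|\widehat{\mathbf P}-\mathbf P\|_F^2\le CR$ for all $\mathbf P\in\mathcal P(\gamma,\rho)$.*

*(ii) Under (4), with the infimum taken over all estimators,*
$$\inf_{\widehat{\mathbf P}}\ \sup_{\mathbf P\in\mathcal P(\gamma,\rho)}\mathbb E\|\widehat{\mathbf P}-\mathbf P\|_F^2\ge cR.$$

The proof is in Appendices A and B. The rate has three regimes.

- **Small layer rank.** If $m\le\gamma^2$, then $R$ equals the parameter count (1).
- **Intermediate layer rank.** If $\gamma^2\le m\le\gamma^2n/d$, then $R=nd+d^2m+\gamma^2L$. The cost of the layer loadings has stopped growing with $m$.
- **Large layer rank.** If $m\ge\gamma^2n/d$, then $R\asymp\gamma^2(nd+L)$. The cost of the core tensor has stopped growing too.

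For bounded $\gamma$ we have $R\asymp nd+L$ throughout. This improves (1) by a factor of order $m$ whenever $L\ge nd$. For instance, with $d\asymp n^{1/3}$, $m\asymp n^{2/3}$ and $L\asymp n^{4/3}$, the count is of order $n^2$ and the risk is of order $n^{4/3}$.

**Remark 2.** The rate cannot be obtained by multiplying (1) by the bound $\gamma^2/m$ on the average variance. For bounded $\gamma$ that would give $d^2+nd/m+L$, which Theorem 2(ii) rules out. Individual variances can be of constant order, and it matters where they are located.

#### 2.2.1 A polynomial-time estimator

Least squares over $\mathcal T$ is not a convex problem. Algorithm 1 restricts it to a short list of candidates.

> **Algorithm 1.**
>
> **INPUT:** $\mathbf A$, $d$, $m$.
>
> Set $\widehat G=\mathcal M_3(\mathbf A)\mathcal M_3(\mathbf A)^\top$ and $\mathcal G=\{2^j:0\le j\le\lceil\log_2(4n^2L)\rceil\}$. For each $(s,\lambda)\in\mathcal G^2$:
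>
> 1. Smooth across layers: $\mathbf Y=\mathbf A\times_3\widehat G(\widehat G+sI)^{-1}$.
> 2. Let $\widetilde{\mathbf P}$ minimize $\|\mathbf Y-\mathbf T\|_F^2+\lambda\|\mathcal M_1(\mathbf T)\|_*$ over $\mathbf T\in\mathbb S$, up to an additive error of 1.
> 3. Let $\Psi$ be the projection onto $d$ leading left singular vectors of $\mathcal M_1(\widetilde{\mathbf P})$.
> 4. Let $\mathcal M_3(\widehat{\mathbf P}_{s,\lambda})$ be a rank-$m$ truncated singular value decomposition of $\mathcal M_3(\mathbf A\times_1\Psi\times_2\Psi)$.
>
> **OUTPUT:** a candidate $\widehat{\mathbf P}_{s,\lambda}$ closest to $\mathbf A$ in Frobenius norm.

The algorithm solves $|\mathcal G|^2$ nuclear norm problems to constant accuracy, so it runs in polynomial time.

**Theorem 3.** *For every $\mathbf P\in\mathcal P(\gamma,\rho)$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\widehat{\mathbf P}-\mathbf P\|_F^2\le C\gamma^2(nd+L).$$

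The proof is in Appendix C. Under (4), the bound is minimax when $\gamma$ is bounded, and also for any $\gamma$ when $m\ge\gamma^2n/d$. It needs no incoherence condition and no lower bound on the singular values of $\mathcal M_1(\mathbf P)$.

The symmetry constraint in Step 2 is important. The smoothed noise can have a large spectral norm in mode 1, because a few nodes may be very noisy. Symmetry lets the analysis charge each pair of nodes to whichever endpoint is more convenient.

### 2.3 Comparisons with the existing literature

Wang et al. (2023) use TH-PCA. For each mode $s$, it computes an orthonormal $\widehat U_s$ by heteroskedastic PCA (Zhang et al., 2022). This subroutine uses $\mathcal M_s(\mathbf A)\mathcal M_s(\mathbf A)^\top$ only through its off-diagonal entries and, to set the number of iterations, its spectrum. TH-PCA then projects $\mathbf A$ onto the three estimated subspaces and clips the entries to $[0,1]$.

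**Proposition 4.** *Let $n\ge48$ be even, $L=n/2+1$ and $d=m=2$. For any fixed rule for breaking ties in singular value decompositions, there is $\mathbf P\in\mathcal P(\sqrt2,1/2)$ on which TH-PCA with ranks $(2,2,2)$ has squared error at least $n^2/16$, with probability one.*

Here (1) equals $3n+10$. The fixed-position case of Theorem 1 in Wang et al. (2023) therefore needs a further condition, such as the incoherence assumed by Zhang et al. (2022). None of our proofs relies on that theorem.

## 3 Online change point analysis in dynamic multilayer random dot product graphs

**Definition 2.** The tensors $\mathbf A(1),\mathbf A(2),\dots$ are independent, with probability tensor $\mathbf P^0$ for $t\le\Delta$ and $\mathbf P^1$ for $t>\Delta$. Both lie in $\mathcal P(\gamma,\rho)$ and come from the same latent position matrix $X$. The jump size is $\kappa=\|\mathbf P^1-\mathbf P^0\|_F>0$. We write $\mathbb P_\Delta$ for the law of the sequence, and $\mathbb P_\infty$ when there is no change.

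Our statistic counts weighted four-cycles in the bipartite graph joining layers to node pairs.

**Definition 3.** Given $B_1,\dots,B_4,B_1',\dots,B_4'\in\mathbb R^{L\times n^2}$, let $D_a=B_a'-B_a$ and
$$S=\operatorname{tr}\{D_1^\top(B_3B_4^\top+B_3'B_4'^\top)D_2\}+\operatorname{tr}\{D_1(B_3^\top B_4+B_3'^\top B_4')D_2^\top\}.$$

> **Algorithm 2.**
>
> **INPUT:** $\{\mathbf A(t)\}$ and $\alpha\in(0,1)$.
>
> At time $t$, set $J_t=\lceil24\log(t/\alpha)\rceil$. For each integer $k\ge1$ with $8kJ_t\le t$:
>
> 1. Split the first $4kJ_t$ and the latest $4kJ_t$ observations into blocks of length $k$. Average $\mathcal M_3(\mathbf A(\cdot))$ within each block.
> 2. Compute $J_t$ copies of $S$, each from four early averages $B_a$ and four late averages $B_a'$, using every block once.
> 3. Stop if at least $3J_t/4$ of the copies are positive.
>
> **OUTPUT:** the stopping time $\widehat\Delta$.

Before the change, $S$ is symmetric about zero, so no threshold has to be calibrated.

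**Theorem 5.** *Under Definition 2, Algorithm 2 satisfies the following, with an absolute constant $C$.*

*(i) $\mathbb P_\infty\{\widehat\Delta<\infty\}\le\alpha$.*

*(ii) If*
$$\Delta\ge w:=C\log(2\Delta/\alpha)\Big\lceil\frac{\gamma^8(n+\sqrt L)}{\kappa^2}\Big\rceil,$$
*then $\mathbb P_\Delta\{\Delta<\widehat\Delta\le\Delta+w\}\ge1-\alpha$.*

For bounded $\gamma$, this replaces (1) by $n+\sqrt L$ in both the delay and the signal-to-noise condition of Wang et al. (2023). Because of the ceiling, their stated delay can be smaller when $\kappa^2$ exceeds (1). Both delays are then at most logarithmic.

**Theorem 6.** *Assume (4) and let $c_1=2^{-10}$. Let $\widehat\Delta$ be any stopping time with $\mathbb P_\infty\{\widehat\Delta<\infty\}\le1/4$ for all $\mathbf P^0\in\mathcal P(\gamma,\rho)$. For every $\Delta\ge1$ and $0<\kappa^2\le c_1(n+\sqrt L)$, some model in Definition 2 with jump size $\kappa$ satisfies*
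$$\mathbb P_\Delta\Big\{\widehat\Delta>\Delta+c_1\frac{n+\sqrt L}{\kappa^2}\Big\}\ge\frac12.$$

Theorems 5 and 6 are proved in Appendix D.

## 4 Conclusions

In a Bernoulli model, a bound on the condition number changes the statistical problem. It caps the effective layer rank at $\gamma^2$ for the layer loadings and at $\gamma^2n/d$ for the core tensor.

Several questions remain. When $\gamma$ diverges and $m\ll\gamma^2n/d$, we do not know whether $R$ is always attainable in polynomial time. We have not determined the dependence of the optimal delay on $\gamma$ or on $\log(\Delta/\alpha)$. The lower bounds $nd$ and $n/\kappa^2$ use weak or inactive latent directions, which Assumption 1 of Wang et al. (2023) permits. They might be lowered if $\mathcal M_1(\mathbf P)$ were also required to have rank $d$ and be well conditioned. Finally, we have not treated change detection with latent positions redrawn at each time.

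# Appendices

## A Proofs of Lemma 1 and Theorem 2(i)

### A.1 Additional notation

Let $E=\mathcal M_3(\mathbf A-\mathbf P)$. Its rows $E_l$, viewed as column vectors, are independent. Each Bernoulli variable appears at most twice in a row, so
$$\Sigma_l:=\operatorname{Cov}(E_l)\preceq2\operatorname{diag}(M_{l,:}).\tag{5}$$

Let $\mathcal B_{p,k}$ be the spectral norm unit ball of $\mathbb R^{p\times k}$. By the volume argument, it contains a $1/4$-net of at most $9^{pk}$ points. Consider a norm of a multilinear map of at most three arguments, each ranging over such a ball. Replacing the arguments one at a time shows that its supremum is at most four times its maximum over the nets.

### A.2 Auxiliary results

**Proof of Lemma 1.** The first two bounds follow from the definition of $\sigma_1$. Since $\sigma_m^2\Pi\preceq MM^\top$ and $M_{le}^2\le M_{le}$, we have $\sigma_m^2\Pi_{ll}\le\mathbf r_l$. The bound for $\Pi'$ is obtained in the same way.

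With $\mu=\mathbf 1^\top M\mathbf 1$,
$$m\sigma_m^2\le\|M\|_F^2\le\mu\le n\sqrt L\,\gamma\sigma_m.$$
Hence $m\le\gamma\sqrt L/\rho$ and $\mu^2\le n^2L\gamma^2\mu/m$. ∎

**Lemma 7.** *Let $f_1,\dots,f_N$ be seminorms on $\mathbb R^{L\times n^2}$ bounded by $\|\cdot\|_F$. With an absolute constant $C$,*
$$\{\mathbb E\max_jf_j(E)^4\}^{1/4}\le\max_j\mathbb Ef_j(E)+C\sqrt{\log(2N)}.$$

**Proof.** A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Each $f_j(E)$ is a convex $\sqrt2$-Lipschitz function of $\{\mathbf A_{ijl}:i\le j\}$. Take a union bound and integrate the tail. ∎

**Lemma 8.** *For $\mathbf P\in\mathcal P(\gamma,\rho)$, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le CR$ such that*
$$|\langle\mathbf A-\mathbf P,\mathbf T-\mathbf P\rangle|\le\tfrac14\|\mathbf T-\mathbf P\|_F^2+\Xi\qquad\text{for all }\mathbf T\in\mathcal T.$$

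**Proof.** Let $H=\mathcal M_3(\mathbf T-\mathbf P)$. Choose $U_0\in\mathcal B_{n,2d}$ such that $U_0U_0^\top$ projects onto the sum of the column spaces of $\mathcal M_1(\mathbf T)$ and $\mathcal M_1(\mathbf P)$. Then $H$ and $\Pi'$ are unchanged by right multiplication with $U_0U_0^\top\otimes U_0U_0^\top$. Below, $U$ and $V$ range over $\mathcal B_{n,2d}$.

**Step 1: the case $m\le\gamma^2$.** Here $R$ equals (1). Let $\xi=\sup\|O^\top E(U\otimes V)\|_F$, where $O$ ranges over $\mathcal B_{L,2m}$. As $H$ has rank at most $2m$, we have $|\langle E,H\rangle|\le\xi\|H\|_F$.

For fixed $O,U,V$, the second moment of this norm is at most $2\|O\|_F^2\|U\|_F^2\|V\|_F^2\le16d^2m$, by (5). Lemma 7 applied on the nets gives $\mathbb E\xi^2\le CR$, so $\Xi=\xi^2$ works.

From now on $m>\gamma^2$, so that $R\ge\gamma^2(d^2+L)$.

**Step 2: a deterministic bound.** Define
$$\xi_1=\sup_{U,V}\|\Pi E(U\otimes V)\|_F,\qquad\xi_2=\|E\Pi'\|_F,\qquad\xi_3=\sup_{U,V}\|E(U\otimes V)\|_4.$$
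Let $\widehat\Pi$ be a rank-$m$ projection whose range contains the columns of $\mathcal M_3(\mathbf T)$, and put $\Theta=(I-\Pi)\widehat\Pi$. Since $H(I-\Pi')=\mathcal M_3(\mathbf T)(I-\Pi')$,
$$H=\Pi H+(I-\Pi)H\Pi'+\Theta H(I-\Pi').$$
We have $\|\Theta\|\le1$, and $\Pi$ and $\widehat\Pi$ have equal ranks. Therefore
$$\|\Theta\|_4^2\le\|\Theta\|_F=\|(I-\widehat\Pi)\Pi\|_F\le\frac{\|(I-\widehat\Pi)M\|_F}{\sigma_m}\le\frac{\|H\|_F}{\sigma_m}.$$
Hölder's inequality for Schatten norms now gives
$$|\langle E,H\rangle|\le(\xi_1+\xi_2)\|H\|_F+\xi_3\sigma_m^{-1/2}\|H\|_F^{3/2}.$$
By Young's inequality, we may take $\Xi=C(\xi_1^2+\xi_2^2+\xi_3^4/\sigma_m^2)$.

**Step 3: the terms $\xi_1$ and $\xi_2$.** Fix $U,V$, and let $h$ be the diagonal of $\Gamma=UU^\top\otimes VV^\top$. Its entries lie in $[0,1]$ and sum to at most $4d^2$, so $\|h\|\le2d$. By (5) and (2),
$$\mathbb E\|\Pi E(U\otimes V)\|_F^2\le2\sum_l\Pi_{ll}(Mh)_l\le2\min\Big\{4d^2m,\frac{\mathbf r^\top Mh}{\sigma_m^2}\Big\}\le8\min\{d^2m,\gamma^2nd\}.$$
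The nets contain at most $9^{4nd}$ pairs, so Lemma 7 yields $\mathbb E\xi_1^2\le CR$. Similarly,
$$\mathbb E\xi_2^2\le2\sum_e\mathbf c_e\Pi'_{ee}\le2\|\mathbf c\|^2/\sigma_m^2\le2\gamma^2L.$$

**Step 4: the term $\xi_3$.** For fixed $U,V$ we have $\|E(U\otimes V)\|_4^4=\sum_{l,l'}(E_l^\top\Gamma E_{l'})^2$. Let $\Sigma=\sum_l\Sigma_l\preceq2\operatorname{diag}(\mathbf c)$. The terms with $l\ne l'$ have total expectation at most
$$\operatorname{tr}(\Sigma\Gamma\Sigma\Gamma)\le\|\Sigma\|_F^2\le4\|\mathbf c\|^2\le4L\sigma_1^2.$$
For $l=l'$, Lemma 7 with $N=1$ gives $\mathbb E(E_l^\top\Gamma E_l)^2\le C\{(Mh)_l^2+1\}$. These terms sum to at most $C(d^2\sigma_1^2+L)$. Applying Lemma 7 on the nets and using $\sigma_m\ge\rho n$, we obtain
$$\frac{\mathbb E\xi_3^4}{\sigma_m^2}\le C\,\frac{\sigma_1^2(L+d^2)+L+n^2d^2}{\sigma_m^2}\le C\gamma^2(L+d^2)\le CR.\qquad∎$$

### A.3 Proof of Theorem 2(i)

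Suppose that $\widehat{\mathbf P},\mathbf P'\in\mathcal T$, both possibly random, satisfy $\|\mathbf A-\widehat{\mathbf P}\|_F\le\|\mathbf A-\mathbf P'\|_F$. Expanding the squares and applying Lemma 8 twice gives
$$\|\widehat{\mathbf P}-\mathbf P\|_F^2\le3\|\mathbf P'-\mathbf P\|_F^2+8\,\Xi.\tag{6}$$
Take $\mathbf P'=\mathbf P$. ∎

## B Proof of Theorem 2(ii)

Increasing $\rho$ shrinks the class, so we may assume $\rho\ge1$. Let $q=4^j$, $j\ge0$, be the largest power of 4 not exceeding $\min\{m,\gamma^2/25\}$. By (4),
$$q\ge\min\{m,\gamma^2\}/100,\qquad m^2\le100c_0Lq,\qquad m\le c_0\min\{d^2,L\}.\tag{7}$$
In this appendix, the singular values of a tensor are the non-zero singular values of its mode-3 matricization. Unspecified entries are zero, and all tensors are completed by symmetry.

### B.1 Auxiliary results

A *cube of dimension $N$* consists of disjoint non-empty sets $I_1,\dots,I_N$ of triples $(i,j,l)$ with $i\le j$, together with fixed values on all other triples. We require that assigning any constant in $[1/4,3/4]$ to each $I_a$ yields a member of $\mathcal P(\gamma,\rho)$.

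**Lemma 9.** *If a cube of dimension $N$ exists, the minimax risk is at least $N/256$.*

**Proof.** This is Assouad's argument (Tsybakov, 2009, Chapter 2). Assign $1/2+\omega_a/(8\sqrt{|I_a|})$ to $I_a$, with independent uniform signs $\omega_a$. Flipping one sign gives Kullback–Leibler divergence at most $4/15$, and so total variation distance at most $1/2$. Any guess of $\omega_a$ is thus wrong with probability at least $1/4$.

Given an estimator, guess $\omega_a$ by comparing its average on $I_a$ with $1/2$. A wrong guess forces squared error at least $1/64$ on $I_a$. ∎

**A building block.** The matrix $G=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes j}$ is symmetric with entries $\pm1$, and satisfies $G^2=qI$ and $G\mathbf 1=\sqrt q\,\mathbf 1$. Hence $B=\mathbf 1\mathbf 1^\top/2+G/4$ has entries in $[1/4,3/4]$ and singular values in $[\sqrt q/4,3q/4]$.

For $q\le p\le m$ and $K\ge1$, form $F$ by stacking $K$ copies of the first $p$ columns of $I_{\lceil p/q\rceil}\otimes B$. It has at most $2Kp$ rows and exactly $Kqp$ non-zero entries. Its $p$ singular values lie in $[\sqrt{Kq}/4,\,3q\sqrt K/4]$.

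Take two disjoint sets of $\lfloor n/8\rfloor$ nodes. In each, select $\lceil\sqrt p\,\rceil$ disjoint groups of the largest possible common size. A *cell* is the set of pairs joining a group of the first set to a group of the second. For small $c_0$, the size $b_p$ of a cell satisfies
$$\frac{n^2}{4096\,p}\le b_p\le\frac{n^2}p.$$
Choose $p$ cells, and let $\mathbf Z(p,K)$ equal $F_{la}$ on the $a$th cell in layer $l$.

Its mode-1 rank is at most $2\lceil\sqrt p\,\rceil\le d/4$. Its mode-3 matricization repeats each column of $F$ exactly $2b_p$ times. It therefore has $p$ singular values, all in
$$[\sigma(p,K),\ 3\sqrt q\,\sigma(p,K)],\qquad\sigma(p,K)^2=Kqb_p/8.\tag{8}$$
Setting some cells to zero reduces the rank by their number and preserves (8).

Put $K_1=\lfloor L/(4m)\rfloor$. Then $\mathbf Z(m,K_1)$ uses at most $L/2$ layers, and by (7), for small $c_0$,
$$\sigma(m,K_1)^2\ge2^{-18}Lqn^2/m^2\ge2\rho^2n^2.\tag{9}$$

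**Padding.** Consider a family of probability tensors with the following properties:

- they are supported on a common set of at most $n/2$ nodes and $L/2$ layers;
- they have mode-1 rank at most $d/2$ and a common mode-3 rank $m_0\le m$;
- their singular values lie in $[\tau,\gamma\tau]$, for a common $\tau$ with $\rho^2n^2\le\tau^2\le2\rho^2n^2$.

On unused nodes and layers, add $\mathbf Z(m,K_1)$ with $m_0$ cells set to zero, multiplied by $\tau/\sigma(m,K_1)\le1$. The mode-3 matricization becomes a direct sum. By (8), every padded tensor lies in $\mathcal P(\gamma,\rho)$.

### B.2 Three cubes

**Step 1: layer loadings.** Start from $\mathbf Z(m,K_1)$ and append a second copy of its layers. Each non-zero entry of $F$ specifies one cell in one appended layer. Let these be the sets $I_a$.

Whatever constants in $[1/4,3/4]$ they receive, the rank remains $m$ and the smallest singular value is at least $\sigma(m,K_1)$. By entrywise domination, the appended rows have spectral norm at most $\frac34q\sqrt{2b_mK_1}=3\sqrt q\,\sigma(m,K_1)$. The condition number is thus at most $\sqrt{18q}\le\gamma$. By (9), we have a cube, of dimension
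$$N_1=K_1qm\ge Lq/8.$$

**Step 2: the core tensor.** Let $m_0=q\lfloor\min\{m/q,n/d\}\rfloor$. Let $K_2$ be the least integer with $\tau:=\sigma(m_0,K_2)\ge\rho n$. Since $\sigma(m_0,1)\le n$, we have $\tau^2\le2\rho^2n^2$. By (7), the number of layers of $\mathbf Z(m_0,K_2)$ satisfies
$$K_2m_0\le2^{16}\rho^2m_0^2/q\le L/2.$$
These layers form $m_0$ classes of $K_2$ copies. As $q$ divides $m_0$, the column space of $F$ consists of all vectors that are constant on each class.

Add $k=\lfloor d/64\rfloor$ new nodes. Take one set $I_a$ for each pair $i\le j$ of new nodes and each class of layers. The new columns lie in the column space of $F$, so the rank stays $m_0$ and the smallest singular value stays at least $\tau$. Since $m_0\le qn/d$, their squared Frobenius norm is at most
$$K_2m_0k^2\le\frac{K_2q^2n^2}{4096\,m_0}\le K_2q^2b_{m_0}=8q\tau^2.$$
The largest singular value is hence at most $\sqrt{17q}\,\tau\le\gamma\tau$. The mode-1 rank is at most $d/4+k$. Padding gives a cube of dimension
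$$N_2\ge m_0k^2/2\ge c\min\{d^2m,qnd\}.$$

**Step 3: latent positions.** Let $k=\lfloor d/8\rfloor$ and $n_1=k\lfloor n/(4k)\rfloor\in[n/8,n/4]$. Take disjoint node sets $V_1,V_2$ of size $n_1$. Let $K_3$ be the least integer with $\tau^2:=K_3n_1^2/8\ge\rho^2n^2$. Then $\tau^2\le2\rho^2n^2$ and $K_3\le2^{10}\rho^2\le L/2$.

Any $K_3$ identical layers with entries in $[1/4,3/4]$ on $V_1\times V_2$ have a single singular value, which lies in $[\tau,3\tau]$. Split $V_1$ into $k$ equal groups. Take one set $I_a$, spanning all $K_3$ layers, for each group and each node of $V_2$. The mode-1 rank is at most $2k$, so padding gives a cube of dimension $N_3=kn_1\ge c\,nd$.

By (7) and $d\le n$, we have $\max\{N_1,N_2,N_3\}\ge cR$. Lemma 9 completes the proof. ∎

## C Proofs of Theorem 3 and Proposition 4

### C.1 Proof of Theorem 3

All candidates lie in $\mathcal T$. In view of (6), it suffices to analyse one pair $(s,\lambda)$, which may depend on $\mathbf P$ and on the data. Let $s$ be the smallest element of $\mathcal G$ that is at least $\sigma_m^2$. Then $s\le\max\{1,2\sigma_m^2\}\le C\sigma_m^2$.

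Put $\bar G=\mathbb E\widehat G$. We have $\bar G\succeq MM^\top$ and $\bar G_{ll}=\mathbf r_l$, and $\bar G$ agrees with $MM^\top$ off the diagonal. With $\Phi=\bar G(\bar G+sI)^{-1}$, define $\mathbf D$ by
$$\mathbf Y=\bar{\mathbf P}+\mathbf N+\mathbf D,\qquad\bar{\mathbf P}=\mathbf P\times_3\Phi,\qquad\mathbf N=(\mathbf A-\mathbf P)\times_3\Phi.$$

**Step 1: the error from estimating $\Phi$.** The resolvent identity gives
$$\mathcal M_3(\mathbf D)=s(\bar G+sI)^{-1}\,(\widehat G-\bar G)\,(\widehat G+sI)^{-1}\mathcal M_3(\mathbf A).$$
Since $x/(x^2+s)\le1/(2\sqrt s)$, it follows that $\|\mathbf D\|_F^2\le\|\widehat G-\bar G\|_F^2/(4s)$.

Each $\widehat G_{ll'}$ is a sum of independent Bernoulli variables with weights 1 or 2, so its variance is at most $2\bar G_{ll'}$. By (2),
$$\mathbb E\|\mathbf D\|_F^2\le\frac{\|\mathbf c\|^2+\sum_l\mathbf r_l}{2s}\le\frac{L\sigma_1^2+n\sqrt L\sigma_1}{2\sigma_m^2}\le C\gamma^2L.\tag{10}$$

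**Step 2: ordering the nodes.** We use the greedy ordering of Matula and Beck (1983). Related splittings of the noise appear in Tomioka and Suzuki (2013) and Le et al. (2017).

Let $v_{ij}=\mathbb E\|\mathbf N_{i,j,:}\|^2$. Since $\Phi^2\preceq\bar G/s$, we have $v_{ij}\le\sum_l\mathbf r_l\mathbf P_{ijl}/s$. Hence
$$\|v\|_F\le\|M^\top\mathbf r\|/s\le\gamma^2n.$$
For any non-empty node set $V$, the Cauchy–Schwarz inequality gives $\sum_{i,j\in V}v_{ij}\le|V|\gamma^2n$. Some $i\in V$ therefore has $\sum_{j\in V}v_{ij}\le\gamma^2n$. Removing such nodes one at a time produces a non-random relabelling under which $\sum_{j\ge i}v_{ij}\le\gamma^2n$ for every $i$.

Let $\mathbf N'_{i,j,:}$ equal $\mathbf N_{i,j,:}$ for $i<j$, half of it for $i=j$, and zero for $i>j$. Then $\langle\mathbf N,\mathbf T\rangle=2\langle\mathbf N',\mathbf T\rangle$ for all $\mathbf T\in\mathbb S$. For fixed $u$ with $\|u\|\le1$, independence across pairs gives
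$$\mathbb E\|u^\top\mathcal M_1(\mathbf N')\|^2\le\sum_iu_i^2\sum_{j\ge i}v_{ij}\le\gamma^2n.$$
By Lemma 7 on a net of $\mathcal B_{n,1}$, the quantity $\eta=\|\mathcal M_1(\mathbf N')\|$ satisfies $\mathbb E\eta^2\le C\gamma^2n$.

As $\eta\le n\sqrt L$, we may let $\lambda$ be the smallest element of $\mathcal G$ that is at least $4\eta$. Then $\lambda\le1+8\eta$.

**Step 3: the convex problem.** We follow the usual nuclear norm argument (e.g. Negahban and Wainwright, 2011). Let $\bar M=\mathcal M_1(\bar{\mathbf P})$, which has rank at most $d$, and let $H=\mathcal M_1(\widetilde{\mathbf P}-\bar{\mathbf P})$. Comparing the objective at $\widetilde{\mathbf P}$ and $\bar{\mathbf P}$ gives
$$\|H\|_F^2\le2\|\mathbf D\|_F\|H\|_F+\lambda\big(\|H\|_*+\|\bar M\|_*-\|\bar M+H\|_*\big)+1.$$
Write $H=H_1+H_2$, where $H_2$ is $H$ projected off both the column and the row space of $\bar M$. Then $\operatorname{rank}H_1\le2d$ and $\|\bar M+H_2\|_*=\|\bar M\|_*+\|H_2\|_*$. The expression in parentheses is thus at most $2\|H_1\|_*\le2\sqrt{2d}\|H\|_F$.

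Consequently, $\|H\|_F\le2\|\mathbf D\|_F+2\sqrt{2d}\,\lambda+1$. By (10) and Step 2,
$$\mathbb E\|H\|_F^2\le C\gamma^2(nd+L).\tag{11}$$

**Step 4: refitting.** The matrix $\Psi\mathcal M_1(\widetilde{\mathbf P})$ is a best rank-$d$ approximation of $\mathcal M_1(\widetilde{\mathbf P})$. Hence $\|(I-\Psi)\bar M\|_F\le2\|H\|_F$.

Since $\bar G\succeq MM^\top$, we have $\Phi\succeq I-s(MM^\top+sI)^{-1}$. For $x$ in the column space of $M$, this gives
$$\|\Phi x\|\ge\frac{\sigma_m^2}{\sigma_m^2+s}\|x\|\ge c\|x\|.$$
All mode-3 fibres of $\mathbf P\times_1(I-\Psi)$ lie in that space. Thus $\mathbf P'=\mathbf P\times_1\Psi\times_2\Psi\in\mathcal T$ satisfies
$$\|\mathbf P'-\mathbf P\|_F\le2\|\mathbf P\times_1(I-\Psi)\|_F\le C\|(I-\Psi)\bar M\|_F\le C\|H\|_F.$$
Finally, $\widehat{\mathbf P}_{s,\lambda}$ minimizes $\|\mathbf A-\mathbf T\|_F$ over tensors with $\mathbf T=\mathbf T\times_1\Psi\times_2\Psi$ and mode-3 rank at most $m$. These include $\mathbf P'$, so the output is at least as close to $\mathbf A$ as $\mathbf P'$ is. The theorem follows from (6), (11) and $R\le2\gamma^2(nd+L)$. ∎

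### C.2 Proof of Proposition 4

Let $k=n/2$, let $z$ be the indicator vector of the last $k$ nodes, and let $e_a$ be the $a$th basis vector, $a\le k$. Take one layer equal to $zz^\top$ and $k$ layers equal to $e_az^\top+ze_a^\top$. The singular values of $M$ are $k$ and $\sqrt2k$, so $\mathbf P\in\mathcal P(\sqrt2,1/2)$. All entries are 0 or 1, so $\mathbf A=\mathbf P$ and
$$\mathcal M_1(\mathbf A)\mathcal M_1(\mathbf A)^\top=2k\,zz^\top+k^2e_ae_a^\top.$$
Neither the off-diagonal entries nor the spectrum of this matrix depend on $a$. Hence $\widehat U_1$ does not depend on $a$ either.

Since $\|\widehat U_1\|_F^2=2$, we can choose $a$ with $\|\widehat U_1^\top e_a\|^2\le2/k$. Projection does not increase norms and neither does clipping, so $\|\widehat{\mathbf P}_{a,:,:}\|_F^2\le(2/k)\|\mathbf A\|_F^2=6k$. But $\|\mathbf P_{a,:,:}\|_F=k$. The error is therefore at least $k-\sqrt{6k}\ge n/4$. ∎

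## D Proofs of Theorems 5 and 6

### D.1 Auxiliary results

Write $M_a=\mathcal M_3(\mathbf P^a)$, $\delta=M_1-M_0$ and $\bar\sigma=\max\{\|M_0\|,\|M_1\|\}$.

**Lemma 10.** *In Definition 3, let each $B_a$ average $k$ pre-change observations and each $B_a'$ average $k$ post-change observations, over disjoint blocks. With an absolute constant $C$,*
$$\mathbb ES\ge\frac{\bar\sigma^2\kappa^2}{\gamma^4},\qquad\operatorname{Var}S\le C\bar\sigma^4\Big(\frac{n^2+L}{k^2}+\frac{\kappa^2}k\Big).$$

**Proof.**

**Step 1: the mean.** By independence,
$$\mathbb ES=\sum_{a=0}^1\big(\|M_a^\top\delta\|_F^2+\|\delta M_a^\top\|_F^2\big).$$
By symmetry we may assume $\|M_1\|=\bar\sigma$, so that $\sigma_m(M_1)\ge\bar\sigma/\gamma$. Let $\Pi_a$ project onto the column space of $M_a$. Then
$$\kappa^2=\|\Pi_1\delta\|_F^2+\|(I-\Pi_1)M_0\|_F^2,$$
and $\|\Pi_1\delta\|_F\le(\gamma/\bar\sigma)\|M_1^\top\delta\|_F$. Since $\Pi_0$ and $\Pi_1$ have equal ranks and $(I-\Pi_0)M_1=(I-\Pi_0)\delta$,
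$$\|(I-\Pi_1)M_0\|_F\le\bar\sigma\|(I-\Pi_0)\Pi_1\|_F\le\frac{\gamma^2}{\bar\sigma}\|(I-\Pi_0)M_1M_1^\top\|_F\le\frac{\gamma^2}{\bar\sigma}\|\delta M_1^\top\|_F.$$
This proves the bound on the mean.

**Step 2: the variance.** The statistic $S$ is a sum of four terms of the form
$$\operatorname{tr}(Z_1^\top Z_2Z_3^\top Z_4)=\sum_{l,l',e,e'}(Z_1)_{le}(Z_2)_{le'}(Z_3)_{l'e'}(Z_4)_{l'e},$$
with independent factors, two of which have mean $\delta$.

Let $W=M_0+M_1$. Its entries lie in $[0,2]$, and $\|W\|\le2\bar\sigma$. Every mean $\mathbb EZ_a$ is bounded entrywise in absolute value by $W$, and so has spectral norm at most $\|W\|$. As in (5), the covariance of the vectorized $Z_a$ is dominated by the diagonal matrix with entries $2W_{le}/k$.

Expand each factor into its mean and its centred part. The variance is a sum over the non-empty sets $I\subset\{1,2,3,4\}$ of centred factors. Kronecker products preserve domination of positive semidefinite matrices, so each summand can be bounded using the diagonal covariances. There are three cases.

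- *$|I|=1$.* The centred factor is paired with a product of three means, at least one of which is $\delta$. The contribution is at most $4\|W\|^4\kappa^2/k$.

- *$I$ contains $\{1,3\}$ or $\{2,4\}$.* The centred entries determine all four indices. Using $W_{le}^2\le2W_{le}$, the contribution is at most
$$\frac{16}{k^2}\sum_{l,l',e,e'}W_{le}W_{le'}W_{l'e'}W_{l'e}=\frac{16\|W\|_4^4}{k^2}\le\frac{16L\|W\|^4}{k^2}.$$

- *$I$ is an adjacent pair.* For $I=\{1,4\}$ or $\{2,3\}$, the contribution is at most $4k^{-2}\sum_{l,l'}G_{ll'}^3$, where $G=WW^\top$. With $y=W\mathbf 1$, we have $G_{ll'}\le2y_l$ and $\sum_{l'}G_{ll'}^2\le\|W\|^2G_{ll}\le2\|W\|^2y_l$. Hence
$$\sum_{l,l'}G_{ll'}^3\le4\|W\|^2\|y\|^2\le4n^2\|W\|^4.$$
For $I=\{1,2\}$ or $\{3,4\}$, the same argument applied to $W^\top$ gives $L$ in place of $n^2$.

Summing these bounds proves the lemma. ∎

### D.2 Proof of Theorem 5

For $t\le\Delta$, exchanging $B_1$ and $B_1'$ preserves the joint law and changes the sign of $S$. Each of the $J_t$ independent copies is thus positive with probability at most $1/2$. By Hoeffding's inequality, a given pair $(t,k)$ triggers an alarm with probability at most $e^{-J_t/8}\le(\alpha/t)^3$. Summing over $k\le t$ and $t\ge8$ bounds the probability of a false alarm by $\alpha/7$. This proves (i).

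For (ii), take $k=C_0\lceil\gamma^8(n+\sqrt L)/\kappa^2\rceil$, with $C_0$ a large absolute integer. Lemma 10 and Chebyshev's inequality give $\mathbb P\{S>0\}\ge15/16$.

Let $t=\Delta+4kJ_{2\Delta}$. With $C=104C_0$ we have $t\le\Delta+w\le2\Delta$, so $8kJ_t\le t$. At time $t$, the early blocks precede the change and the late blocks follow it. By Hoeffding's inequality, the pair $(t,k)$ fails to trigger an alarm with probability at most
$$\exp\{-2J_t(3/16)^2\}\le\alpha/t\le\alpha/8.$$
Adding the false alarm probability completes the proof. ∎

### D.3 Proof of Theorem 6

We use the chi-squared mixture method (Ingster and Suslina, 2003). Let $w=\lfloor c_1(n+\sqrt L)/\kappa^2\rfloor$. We construct a fixed $\mathbf P^0$ and a random $\mathbf P^1=\mathbf P^0+\boldsymbol\delta$ with $\|\boldsymbol\delta\|_F=\kappa$. The tensor $\boldsymbol\delta$ is supported on entries with $i\neq j$ at which $\mathbf P^0$ equals $1/2$.

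Let $\chi^2$ be the divergence of the resulting mixture from $\mathbb P_\infty$ on the first $\Delta+w$ observations. With $\boldsymbol\delta'$ an independent copy of $\boldsymbol\delta$,
$$1+\chi^2=\mathbb E\prod_{i<j,\ l}(1+4\boldsymbol\delta_{ijl}\boldsymbol\delta'_{ijl})^w\le\mathbb E\exp\{2w\langle\boldsymbol\delta,\boldsymbol\delta'\rangle\}.$$
It suffices to show that $\chi^2\le1/4$. The total variation distance is then at most $1/4$, so the event $\{\widehat\Delta>\Delta+w\}$ has probability at least $1/2$ under the mixture, and hence under some $\mathbf P^1$. As $\widehat\Delta$ is integer-valued or infinite, this is the event in the theorem.

**Case 1: $\sqrt L\ge n$.** Use the cube from Step 1 of Appendix B.2, whose $N_1\ge L/8$ sets all have size $b_m$. Let $\mathbf P^0$ equal $1/2$ on every set. Let $\boldsymbol\delta=\epsilon\omega_a$ on $I_a$, with independent uniform signs $\omega_a$ and $2N_1b_m\epsilon^2=\kappa^2$.

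Then $\epsilon^2\le8c_1\le1/16$, so both tensors lie in the class. They are constant on the same cells and therefore share latent positions. Since $\langle\boldsymbol\delta,\boldsymbol\delta'\rangle/\kappa^2$ is an average of $N_1$ independent signs,
$$1+\chi^2\le\exp(2w^2\kappa^4/N_1)\le\exp(64c_1^2)\le5/4.$$

**Case 2: $\sqrt L<n$.** Use the $K_3$ identical layers from Step 3 of Appendix B.2. On $V_1\times V_2$, let $\mathbf P^0_{ijl}=1/2$ and $\boldsymbol\delta_{ijl}=\epsilon u_iv_j$, with independent uniform signs $u_i,v_j$ and $2K_3n_1^2\epsilon^2=\kappa^2$. Then $\epsilon^2\le64c_1=1/16$.

The mode-1 spaces of the two tensors together have dimension at most 4. After padding, both tensors lie in the class and their joint mode-1 space has dimension at most $d$, so they share latent positions. These positions depend on $(u,v)$, but $\mathbf P^0$ does not.

Now $\langle\boldsymbol\delta,\boldsymbol\delta'\rangle=\kappa^2\bar u\bar v$, where $\bar u$ and $\bar v$ are independent averages of $n_1$ independent signs. Put $\theta=2w\kappa^2\le32c_1n_1$. The standard sub-Gaussian moment bounds give
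$$1+\chi^2\le\mathbb E\exp\Big(\frac{\theta^2\bar u^2}{2n_1}\Big)\le\Big(1-\frac{\theta^2}{n_1^2}\Big)^{-1/2}\le\frac54.\qquad∎$$
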